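# The extension complexity of higher-dimensional integer partition polytopes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Plane partitions, Solid partitions, Integer partition polytope, Extended formulation, Vertex adjacency

**Abstract.** Let $P_n^d$ be the convex hull of the $d$-dimensional partitions of $n$. For $d=1$, Onn and Shlyk found an extended formulation of polynomial size. We show that their result extends to plane partitions and no further: for every fixed $d\ge3$, the smallest linear extended formulation of $P_n^d$ has size $2^{\Theta(n^{1-2/d})}$. With $n$ in unary and $d$ fixed, extremality over $P_n^d$ is nevertheless decidable in polynomial time. For $d\ge4$, adjacency is coNP-hard, and separation and optimization are NP-hard.

## 1. Introduction

A *$d$-dimensional partition* of $n$ is an array $x=(x_z)_{z\in\mathbb Z_+^d}$ of nonnegative integers with sum $n$ which is nonincreasing in each coordinate direction. The cases $d=1,2,3$ are the ordinary, plane, and solid partitions, see [1, Chapter 11].

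Such an array vanishes outside $\{0,\dots,n-1\}^d$, so it is a point of $\mathbb R^{n^d}$. Let $T_n^d$ be the set of these points and let $P_n^d:=\operatorname{conv}(T_n^d)$. For $d=1$, the differences $x_{k-1}-x_k$ are the multiplicities of the parts of the conjugate partition. Thus $P_n^1$ is affinely isomorphic to the integer partition polytope
$$P_n:=\operatorname{conv}\Big\{\lambda\in\mathbb Z_+^n:\sum_k k\lambda_k=n\Big\},$$
whose facets and vertices were studied by Shlyk [17,18].

An *extended formulation* of a polytope $P$ is a linear system defining a polytope that projects onto $P$. Its *size* is the number of its inequalities, and the least possible size is the *extension complexity* $\operatorname{xc}(P)$. Onn and Shlyk [14] gave a polynomial time construction of an extended formulation of $P_n$. They deduced that linear programming, without the ellipsoid method, solves the following problems over $P_n$ in polynomial time.

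- Extremality: is a given partition a vertex?
- Adjacency: do two given vertices span an edge?
- Separation: find a hyperplane separating a given rational point from the polytope, if there is one.
- Optimization: find a partition maximizing a given rational linear function.

We ask how far these results extend to partitions of higher dimension. Throughout, $d$ is fixed, implied constants may depend on $d$, and $n$ is given in unary, as in [14]. The four problems turn out to behave differently from one another.

**Theorem 1.1.** *All four problems over $P_n^2$, and extremality over $P_n^d$ for every fixed $d$, can be solved in polynomial time by linear programming. For every fixed $d\ge4$, adjacency over $P_n^d$ is coNP-hard, and separation and optimization are NP-hard under Turing reductions.*

Our main result concerns the formulation itself and needs no complexity assumption.

**Theorem 1.2.** *The polytope $P_n^2$ has an extended formulation constructible in time polynomial in $n$. For every fixed $d\ge3$,*
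$$\operatorname{xc}(P_n^d)=2^{\Theta(n^{1-2/d})}.$$

In particular, the optimal size for solid partitions is $2^{\Theta(n^{1/3})}$.

We know of no earlier bounds on the extension complexity of $P_n^d$ for $d\ge2$. Exponential lower bounds for explicit polytopes began with Fiorini et al. [8]. They were transferred to knapsack polytopes with very large coefficients in [15]. Rothvoss [16] proved such a bound for perfect matchings. It is also known that one parity or cardinality constraint can make a totally unimodular system hard to formulate [6,11]. These examples are built on complete or complete bipartite graphs, whereas the constraints on a partition lie on a grid of fixed dimension.

The proof closest to ours is that of Göös, Jain and Watson [9]. From it we take the idea of creating and removing parity violations by flipping a path. Comparing instances with one, three, and more violations is Rothvoss's idea [16], and information theory was used for such bounds in [4,5,9]. The additional device here is to flip a path in a bounded number of sparse pieces, so that paths in different directions do not obstruct one another. This gives the exact order of the exponent in every dimension $d\ge3$.

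Sections 2 and 3 prove the upper and lower bounds of Theorem 1.2. Section 4 proves Theorem 1.1, and Section 5 contains some remarks.

## 2. Lifting the higher-dimensional partition polytopes

Elements of $\mathbb Z_+^d$ are called *cells*. The cell $z+e_i$ *covers* $z$, and connectivity of a set of cells refers to this relation. A *diagram* is a finite set $I$ of cells which contains every cell covered by one of its members. Its indicator vector is $\chi^I$. Let $Y_n^d$ be the convex hull of the vectors $\chi^I$ with $|I|=n$.

The inequalities $x_z\ge x_{z+e_i}$, $x_z\ge0$ and $x_0\ge1$ are valid for $P_n^d$. Hence we obtain a face by requiring $x$ to be constant on given connected sets, to vanish on given cells, or to satisfy $x_0=1$. The face $x_0=1$ is $Y_n^d$.

Every partition $x$ is the sum of the indicator vectors of the diagrams $\{z:x_z\ge j\}$, $j\ge1$. Conversely, every sum of indicator vectors of diagrams is a partition, whether or not the diagrams are nested. This allows us to build on $P_n$.

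**Lemma 2.1.** *Let $\mathcal D$ be a family of nonempty diagrams, and let $Y_k:=\operatorname{conv}\{\chi^I:I\in\mathcal D,\ |I|=k\}$. Let $P$ be the convex hull of all sums $\chi^{I_1}+\dots+\chi^{I_s}$ with $I_j\in\mathcal D$ and $\sum_j|I_j|=n$, repetitions allowed. From extended formulations of the nonempty $Y_k$, $k\le n$, one can construct in polynomial time an extended formulation of $P$. Its size exceeds their total size by at most a polynomial in $n$.*

**Proof.** We claim that $P$ consists of the points $\sum_k\lambda_ky^k$ with $\lambda\in P_n$ and $y^k\in Y_k$, where we require $\lambda_k=0$ and omit the term if $Y_k$ is empty.

This set is the projection of a linear system. Indeed, use the formulation of [14] for $\lambda$, and multiply the right-hand side of the formulation of $Y_k$ by $\lambda_k$, as in [2]. In particular, the set is convex.

It contains each sum $\chi^{I_1}+\dots+\chi^{I_s}$: let $\lambda_k$ count the summands with $k$ cells and let $y^k$ be their average. Conversely, $\sum_k\lambda_ky^k$ is affine in $\lambda$ and in each $y^k$ separately. It is therefore a convex combination of such expressions with $\lambda$ integral and each $y^k$ the indicator vector of a member of $\mathcal D$. These belong to $P$. □

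To formulate $Y_n^d$ for $d\ge2$, we cut diagrams into slices which have few possible shapes. Let $H_t$ be the set of cells whose largest coordinate exceeds the second largest by $t$. For $u\in\mathbb Z_+^{d-1}$, obtain the cell $\iota_{i,t}(u)$ by inserting $\|u\|_\infty+t$ into $u$ as the $i$th coordinate. Then $H_t$ is the union of the images of $\iota_{1,t},\dots,\iota_{d,t}$.

Let $\mathcal S_t$ be the family of all sets $\bigcup_i\iota_{i,t}(J_i)$, where each $J_i$ is a diagram in $\mathbb Z_+^{d-1}$ with at most $2n^{1-1/d}$ cells.

**Lemma 2.2.** *If $I$ is a diagram with $n$ cells, then $I\cap H_t\in\mathcal S_t$. Moreover, $|\mathcal S_t|=O(n)$ for $d=2$, and $|\mathcal S_t|=2^{O(n^{1-2/d})}$ for $d\ge3$.*

**Proof.** The map $\iota_{i,t}$ preserves the coordinatewise order, so $J_i:=\iota_{i,t}^{-1}(I)$ is a diagram. For $u\in J_i$, inserting any of $0,\dots,\|u\|_\infty$ as the $i$th coordinate gives a cell of $I$. Hence
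$$\sum_{u\in J_i}(\|u\|_\infty+1)\le n.$$
So at most $n^{1-1/d}$ members of $J_i$ have $\|u\|_\infty+1>n^{1/d}$. At most $n^{1-1/d}$ points of $\mathbb Z_+^{d-1}$ satisfy the opposite inequality. This proves the first assertion.

For $d=2$, each $J_i$ is an initial segment of $\mathbb Z_+$, which gives the bound $O(n)$. For fixed $e\ge2$, the number of diagrams in $\mathbb Z_+^e$ with at most $m$ cells is $2^{O(m^{1-1/e})}$, by [3]. Apply this with $e=d-1$ and $m=2n^{1-1/d}$. □

**Lemma 2.3.** *The polytope $Y_n^2$ has an extended formulation constructible in polynomial time. For $d\ge3$ we have $\operatorname{xc}(Y_n^d)=2^{O(n^{1-2/d})}$.*

**Proof.** We turn a dynamic program into a flow problem, following [13,14]. Form a digraph on the triples $(t,S,c)$ with $0\le t,c\le n$ and $S\in\mathcal S_t$. Add a source with arcs to all triples $(0,S,|S|)$, and take $(n,\emptyset,n)$ as the sink. Include the arc
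$$(t-1,S,c)\to(t,S',c+|S'|)$$
if $S\cup S'$ contains every cell of $H_{t-1}\cup H_t$ covered by one of its members.

If one cell covers another, they lie in the same set $H_t$ or in consecutive ones. By Lemma 2.2, taking the union of the sets $S$ along a dipath is therefore a bijection from source–sink dipaths to diagrams with $n$ cells. The indicator vector of the diagram is a linear function of the arc incidence vector of the dipath.

The digraph is acyclic, so its unit flow polytope is the convex hull of these incidence vectors. That polytope projects onto $Y_n^d$ and needs one inequality per arc. The bounds follow from Lemma 2.2. □

## 3. Bounding the size of a lifting

In this section $d\ge3$ and $D:=d-1$. The *grid of side $L$* is the usual grid graph on $\{1,\dots,L\}^D$. Recall that extension complexity does not increase on passing to a face or a projection.

### 3.1. Odd subgraphs

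Let $\Gamma$ be a graph and $X$ a set of its vertices. Encode a subgraph, not necessarily induced, by its vertex and edge incidence vectors $(a,b)$. Let $O(\Gamma,X)$ be the convex hull of the subgraphs containing an odd number of vertices of $X$.

We realize such polytopes on two consecutive levels of $\mathbb Z_+^d$, where the *level* $|z|$ of a point is the sum of its coordinates. Given $m$, associate with each $z\in\mathbb Z_+^D$ with $|z|\le m$ a lower and an upper cell,
$$\underline z:=(z,m-|z|),\qquad \overline z:=(z,m+1-|z|).$$
The cell $\overline z$ covers precisely $\underline z$ and the cells $\underline{z-e_i}$ with $z_i>0$.

**Lemma 3.1.** *If $\Gamma$ is a minor of the grid of side $L$ and $n\ge(4DL+4)^d$, then $O(\Gamma,X)$ is a projection of a face of $Y_n^d$.*

**Proof.** It suffices to treat the whole grid. Deletions correspond to the faces $a_v=0$ and $b_{uv}=0$, and contractions to the faces $a_u=b_{uv}=a_v$. Each vertex of $X$ is represented by one vertex of its branch set.

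Put $m:=4DL+2$. For each grid vertex $v$ define the connected block
$$B_v:=\{\underline{4v+je_i}:-2\le j\le1,\ i\le D\}\cup\{\overline{4v+je_i}:-1\le j\le1,\ i\le D\}.$$
If necessary, add the cell $\underline{4v+e_1-e_2}$ to $B_v$, so that $|B_v|$ is odd exactly when $v\in X$. For each edge $uv$ with $u=v+e_i$, choose an index $i'\ne i$ and define
$$B_{uv}:=\{\overline{4v+2e_i},\ \underline{4v+2e_i-e_{i'}}\}.$$

Every upper cell used has an index with at most one coordinate not divisible by 4. Thus the only used cell covering $\underline{4v+e_1-e_2}$ is $\overline{4v+e_1}$, and the only one covering $\underline{4v+2e_i-e_{i'}}$ is $\overline{4v+2e_i}$. All other cover relations among used cells run along the lines of the enlarged grid. Hence the blocks are disjoint and connected. The only cover relations between different blocks are that the upper cell of $B_{uv}$ covers one cell of $B_u$ and one of $B_v$.

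Let $Z$ be the union of the blocks. Let $I$ consist of the cells of level at most $m$ outside $Z$, together with $(m+1)e_d$ if this is needed to make $n-|I|$ odd. Group the remaining cells of the last coordinate axis into consecutive pairs. Consider the face of $Y_n^d$ on which $x$ equals 1 on $I$, is constant on each block and each pair, and vanishes elsewhere.

A diagram in this face consists of $I$, the blocks of a subgraph, and an even number of further axis cells. Since $n-|I|$ is odd, the subgraph has an odd number of vertices in $X$. Conversely, every such subgraph can be completed to a diagram in the face, because $|I|+|Z|\le(m+2)^d\le n$. Projecting onto one cell of each block gives $O(\Gamma,X)$. □

We now choose $\Gamma$. Let $(V,E)$ be the grid of side $L$, and call its vertices *hubs*. Subdivide every edge by a new vertex, and attach a new leaf $v'$ to every hub $v$. Call the new vertices *tokens*, let $X$ be the set of tokens, and let $\Gamma$ be the resulting graph.

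This graph is a minor of the grid of side $3L+1$. Represent the hub $v$ by $\{3v,3v+e_1,\dots,3v+e_D\}$, the token between $v$ and $v+e_i$ by $3v+2e_i$, and $v'$ by $3v+e_1+e_2$.

Identify subsets of $E$ with vectors in $\mathbb F_2^E$. After fixing a reference orientation, each $y\in\mathbb F_2^E$ also describes an orientation of $(V,E)$. Under $y$, a hub $v$ *owns* the tokens on its incoming edges, and also owns $v'$ if its indegree is odd. So every hub owns an even number of tokens. Define
$$\sigma_y(a,b):=\sum_{v\text{ owns }s}(a_s+a_v-2b_{sv})+\sum_{s\text{ an unowned token}}a_s-1.$$
On a subgraph, every term of the two sums is a nonnegative integer, and their total has the parity of $\sum_{s\in X}a_s$. Hence $\sigma_y\ge0$ on $O(\Gamma,X)$.

For $C\subseteq E$ and a set $S\subseteq V$ of odd size, define an induced subgraph $U(C,y,S)$ of $\Gamma$ as follows. Take all hubs not incident to an edge of $C$, together with the tokens they own under $y$. Then reverse the membership of $v'$ for every $v\in S$. The result has an odd number of tokens, so it is a point of $O(\Gamma,X)$.

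**Lemma 3.2.** *These subgraphs have the following properties.*

1. $\sigma_y(U(C,y,S))=|S|-1$.
2. $U(C,y+u,S)=U(C,y,S)$ *for every* $u\subseteq C$.
3. *If $Q\subseteq E$ is a path between distinct hubs $p,q$ sharing no vertex with $C$, then* $U(C,y+Q,S)=U(C,y,S\,\triangle\,\{p,q\})$.

**Proof.** Before the memberships are reversed, every term of the two sums in $\sigma_y$ is zero. Each reversal changes one term to 1, which proves (1).

Reorienting edges of $C$ does not affect the tokens owned by hubs not incident to $C$, which proves (2).

In (3), every token on $Q$ has its owner in the subgraph both before and after reorientation. The parity of the indegree changes only at $p$ and $q$. □

Put $R:=\operatorname{xc}(O(\Gamma,X))+1$. By Yannakakis's theorem [19] (see also [9, Fact 2]), there are nonnegative functions $f_r,g_r$ such that
$$\sigma_y(U)=\sum_{r=1}^R f_r(U)\,g_r(y)\tag{1}$$
for all orientations $y$ and all subgraphs $U$ in $O(\Gamma,X)$. We fix these functions and bound $R$ from below.

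### 3.2. Corridors

Let $w:=4D^2+1$ and $L=wk$, where $k\ge5$. Divide $V$ into $k^D$ cubes of side $w$, and call the least vertex of each cube a *terminal*. A *corridor* is the subgraph of $(V,E)$ induced by a row of $k$ cubes parallel to an axis. There are $N:=Dk^{D-1}$ corridors.

In a corridor of direction $i$, regard two edges as equivalent if they differ by a translation by a multiple of $we_i$. The equivalence classes are the *dotted lines* of that corridor. Each corridor has the same number $\tau$ of dotted lines, and $\tau$ depends only on $D$. A dotted line touches at most two vertices of any cube.

To travel from the cube of a terminal $p$ to that of a terminal $q$, change the coordinates in the order $1,\dots,D$. This specifies one corridor in each direction. We call these $D$ corridors the *route* from $p$ to $q$.

**Lemma 3.3.** *Let $C$ be a union of dotted lines, at most one from each corridor, and none from a corridor containing $p$ or $q$. Then the union of the corridors of the route from $p$ to $q$ contains a $p$–$q$ path sharing no vertex with $C$.*

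**Proof.** Give each cube local coordinates in $\{1,\dots,w\}^D$. The set $C$ touches at most $2D$ vertices of a cube, and at most $2D^2$ values occur among their local coordinates. Call the other values *clean* for that cube. A vertex with at least one clean coordinate is untouched.

Two vertices of a cube whose coordinates are all clean can be joined by changing one coordinate at a time. Since $D\ge2$, this uses only untouched vertices. Two neighboring cubes have a common clean value $c$, as $w>4D^2$. The straight segment joining their vertices with local coordinates $(c,\dots,c)$ is untouched. Finally, all values are clean in the cubes of $p$ and $q$. Concatenating along the route gives a walk which contains the required path. □

A *plan* $\omega$ assigns to each corridor one of $2\tau+1$ states: idle, $(\mathrm{erase},\Delta)$, or $(\mathrm{flip},\Delta)$, where $\Delta$ is a dotted line of that corridor. Given a plan, draw independent random variables $\zeta_\ell$ for the non-idle corridors $\ell$.

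- In state $(\mathrm{erase},\Delta)$, the variable $\zeta_\ell$ is a uniform bit.
- In state $(\mathrm{flip},\Delta)$, it is a uniform subset of $\Delta$.

Let $\mathbf C$ be the union of all dotted lines in a flip state and of those in an erase state whose bit is 1. Let $\mathbf u$ be the sum in $\mathbb F_2^E$ of the random subsets. For a fixed plan, $\mathbf C$ and $\mathbf u$ are independent, and always $\mathbf u\subseteq\mathbf C$.

For $\Delta\subseteq E$ define the following averages, which depend on the plan:
$$F_r(y,S,\Delta):=\mathbb E\,f_r(U(\mathbf C\cup\Delta,y,S)),\qquad G_r(y):=\mathbb E\,g_r(y+\mathbf u).$$
We omit $\Delta$ when it is empty. By (1), independence, and parts (1) and (2) of Lemma 3.2,
$$\sum_rF_r(y,S,\Delta)\,G_r(y)=|S|-1.\tag{2}$$

Let $H$ be a set of three terminals and $\Delta$ a dotted line of an idle corridor. With $y$ uniform in $\mathbb F_2^E$, put
$$\alpha(\omega,H,\Delta):=\mathbb E_y\sum_r\big|F_r(y,H,\Delta)-F_r(y,H)\big|\,G_r(y),$$
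$$\beta(\omega,H,\Delta):=\max_{u\subseteq\Delta}\ \mathbb E_y\sum_rF_r(y,H,\Delta)\,\big|G_r(y+u)-G_r(y)\big|.$$
Set both to zero if the corridor is not idle. The next lemma shows that these quantities are small on average when $R$ is small. The one after it shows that they cannot all be small.

**Lemma 3.4.** *For every set $H$ of three terminals and a uniformly random plan $\omega$,*
$$\mathbb E_\omega\sum_\Delta\big(\alpha(\omega,H,\Delta)+\beta(\omega,H,\Delta)\big)\le4\sqrt{2N\ln R},$$
*where the sum is over the dotted lines of all corridors.*

**Proof.** Fix a plan $\omega'$. Draw its variables $\zeta_\ell$ and an independent uniform $y$. Then draw $\mathbf r\in\{1,\dots,R\}$, giving $r$ the probability
$$\tfrac12f_r(U(\mathbf C,y,H))\,g_r(y+\mathbf u).$$
These numbers sum to 1 by (1) and Lemma 3.2. The variables $\zeta_\ell$ are independent given $y$, so their conditional mutual informations with $\mathbf r$ satisfy
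$$\sum_\ell \mathrm I(\mathbf r;\zeta_\ell\mid y)\le \mathrm I(\mathbf r;(\zeta_\ell)_\ell\mid y)\le\ln R.$$
Write $\mu$ for conditional distributions of $\mathbf r$, and let
$$\delta_\ell:=\mathbb E\,\|\mu(\cdot\mid y,\zeta_\ell)-\mu(\cdot\mid y)\|_1.$$
The inequalities of Pinsker and Jensen give $\delta_\ell^2\le2\,\mathrm I(\mathbf r;\zeta_\ell\mid y)$. By Cauchy–Schwarz,
$$\sum_\ell\delta_\ell\le\sqrt{2N\ln R}.\tag{3}$$

Now let $\omega$ be obtained from $\omega'$ by making a non-idle corridor $\ell$ idle, and take $F_r,G_r$ with respect to $\omega$.

Suppose that $\ell$ had state $(\mathrm{erase},\Delta)$. Then $\mu(r\mid y,\zeta_\ell)$ equals $\frac12F_r(y,H,\Delta)G_r(y)$ for $\zeta_\ell=1$, and $\frac12F_r(y,H)G_r(y)$ for $\zeta_\ell=0$. Their average is $\mu(r\mid y)$, so $\alpha(\omega,H,\Delta)=4\delta_\ell$.

Suppose that $\ell$ had state $(\mathrm{flip},\Delta)$. Then
$$\mu(r\mid y,\zeta_\ell)=\tfrac12F_r(y,H,\Delta)\,G_r(y+\zeta_\ell).$$
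For fixed $u\subseteq\Delta$, both $\zeta_\ell$ and $\zeta_\ell+u$ are uniform subsets of $\Delta$. The triangle inequality therefore gives
$$\tfrac12\,\mathbb E\sum_rF_r(y,H,\Delta)\,\big|G_r(y+\zeta_\ell+u)-G_r(y+\zeta_\ell)\big|\le2\delta_\ell.$$
By Lemma 3.2(2), $F_r(y,H,\Delta)=F_r(y+\zeta_\ell,H,\Delta)$. Since $y+\zeta_\ell$ is uniform, we get $\beta(\omega,H,\Delta)\le4\delta_\ell$.

Choosing $\omega'$ and a non-idle corridor is the same as choosing $\omega$, a dotted line of an idle corridor, and one of the words "erase" and "flip". Summing (3) over all $\omega'$ and dividing by the number of plans proves the lemma. □

**Lemma 3.5.** *Let $K=\{p_1,\dots,p_5\}$ consist of five distinct terminals. For $i<j$, let $\mathcal R_{ij}$ be the set of dotted lines of the route from $p_i$ to $p_j$. Suppose that a plan $\omega$ leaves idle all corridors on these ten routes and all corridors meeting $K$. Then*
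$$\sum_{i<j}\ \sum_{\Delta\in\mathcal R_{ij}}(2\alpha+\beta)(\omega,K\setminus\{p_i,p_j\},\Delta)\ge4.$$

**Proof.** We first note an elementary inequality. Let $(s_0,t_0),\dots,(s_h,t_h)$ be pairs of nonnegative numbers, with consecutive pairs differing in at most one entry. Then
$$\big(\min_j s_j\big)\big(\min_j t_j\big)\ge s_0t_0-\sum_{j=1}^h|s_jt_j-s_{j-1}t_{j-1}|.\tag{4}$$
Indeed, follow the product of the two running minima. If step $j$ changes the first entry, the first minimum drops by at most $|s_j-s_{j-1}|$. The second minimum is unchanged and is at most $t_j=t_{j-1}$. The other case is symmetric.

Fix one of the ten pairs $\pi\subseteq K$ and put $H:=K\setminus\pi$. Apply Lemma 3.3 to the union of all dotted lines named in $\omega$. This gives a path $Q_\pi$ along the route, joining the two points of $\pi$, which shares no vertex with any possible $\mathbf C$.

List the dotted lines of the route as $\Delta_1,\Delta_2,\dots$, and write $Q_\pi=\sum_ju_j$ with $u_j\subseteq\Delta_j$. These choices do not depend on $y$. Put $y_0:=y$ and $y_j:=y_{j-1}+u_j$. For each $r$ and $y$, form a sequence of pairs by taking the following three steps for $j=1,2,\dots$:
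$$\begin{aligned}
\big(F_r(y_{j-1},H),\,G_r(y_{j-1})\big)&\to\big(F_r(y_{j-1},H,\Delta_j),\,G_r(y_{j-1})\big)\\
&\to\big(F_r(y_j,H,\Delta_j),\,G_r(y_j)\big)\\
&\to\big(F_r(y_j,H),\,G_r(y_j)\big).
\end{aligned}$$
The middle step leaves the first entry unchanged, by Lemma 3.2(2). So (4) applies; let $m_{\pi,r}(y)$ be its left-hand side for this sequence. Sum (4) over $r$ and average over $y$. Each $y_j$ is uniform, so (2) gives
$$\mathbb E_y\sum_rm_{\pi,r}(y)\ge2-\sum_j(2\alpha+\beta)(\omega,H,\Delta_j).\tag{5}$$

By Lemma 3.2(3), the first entry of the last pair is $F_r(y+Q_\pi,H)=F_r(y,K)$. The second entry of the first pair is $G_r(y)$. Hence
$$m_{\pi,r}(y)\le F_r(y,K)\,G_r(y).\tag{6}$$

Next let $\pi'\subseteq K$ be a pair disjoint from $\pi$, and let $p$ be the remaining point of $K$. By Lemma 3.2(3) and (2),
$$\sum_rF_r(y,K\setminus\pi')\,G_r(y+Q_\pi)=\sum_rF_r(y+Q_\pi,\{p\})\,G_r(y+Q_\pi)=0.$$
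If $m_{\pi',r}(y)$ and $m_{\pi,r}(y)$ were both positive, the $r$th term on the left would be positive. So, for fixed $r$ and $y$, the pairs $\pi$ with $m_{\pi,r}(y)>0$ intersect pairwise. They form a star or a triangle on five points, so there are at most four of them. By (6) and (2),
$$\sum_\pi\sum_rm_{\pi,r}(y)\le4\sum_rF_r(y,K)\,G_r(y)=16.$$
Summing (5) over the ten pairs shows that the subtracted terms total at least $20-16=4$. □

**Lemma 3.6.** *We have $\ln R=\Omega(k^{D-1})$.*

**Proof.** Choose terminals $p_1,\dots,p_5$ and a plan $\omega$ uniformly and independently. Let $\Sigma$ be the double sum in Lemma 3.5 if the terminals are distinct, and zero otherwise.

The terminals are distinct with probability at least $1-10k^{-D}\ge\frac12$. Lemma 3.5 requires at most $15D$ corridors to be idle. Hence $\mathbb E\,\Sigma\ge2(2\tau+1)^{-15D}$.

On the other hand, each corridor on the route from $p_i$ to $p_j$ is uniform among the $k^{D-1}$ corridors of its direction. It is independent of $\omega$ and of the other three terminals. Conditioning on those three and applying Lemma 3.4, we obtain
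$$\mathbb E\,\Sigma\le10\cdot\frac{8\sqrt{2N\ln R}}{k^{D-1}}=80\sqrt{\frac{2D\ln R}{k^{D-1}}}.$$
Since $\tau$ depends only on $D$, the two estimates prove the lemma. □

The main theorem follows.

**Theorem 1.2.** *The polytope $P_n^2$ has an extended formulation constructible in time polynomial in $n$. For every fixed $d\ge3$, $\operatorname{xc}(P_n^d)=2^{\Theta(n^{1-2/d})}$.*

**Proof.** The upper bounds follow from Lemma 2.3 and from Lemma 2.1 applied to the family of all nonempty diagrams.

For the lower bound, let $n$ be large and take the largest $k$ with $(4D(3wk+1)+4)^d\le n$. Then $k=\Theta(n^{1/d})$. The graph $\Gamma$ is a minor of the grid of side $3wk+1$. So Lemmas 3.1 and 3.6 give
$$\operatorname{xc}(P_n^d)\ge\operatorname{xc}(Y_n^d)\ge R-1=2^{\Omega(k^{d-2})}=2^{\Omega(n^{1-2/d})}.\qquad\square$$

## 4. Extremality, adjacency, and separation

Although $P_n^d$ has no small formulation for $d\ge3$, each of its vertices lies on an easily found face which has one. A *plateau* of a partition $x$ is a connected component of a set $\{z:x_z=j\}$ with $j\ge1$. The next lemma adapts the pigeonhole argument that bounds the support of a vertex of a knapsack polytope, see [7].

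**Lemma 4.1.** *A vertex of $P_n^d$ has at most $2\log_2(n+1)$ plateaus.*

**Proof.** Suppose that $x\in T_n^d$ has more. Then more than $\log_2(n+1)$ plateaus carry values of the same parity. Every subfamily of these has between $0$ and $n$ cells, so two distinct subfamilies have equally many cells. Let $h\ne0$ be the difference of the indicator vectors of their unions.

The arrays $x\pm h$ are nonnegative and have sum $n$. To see that they are partitions, let $z'$ cover $z$. If $x_z=x_{z'}$, then $h_z=h_{z'}$. If $x_z-x_{z'}=1$, then at most one of $h_z,h_{z'}$ is nonzero. Otherwise $x_z-x_{z'}\ge2$. In every case $|h_z-h_{z'}|\le x_z-x_{z'}$. So $x\pm h\in T_n^d$, and $x$ is not a vertex. □

**Lemma 4.2.** *Extremality over $P_n^d$ can be decided in polynomial time by linear programming.*

**Proof.** Given $x\in T_n^d$, find its plateaus, and reject if there are more than Lemma 4.1 allows. Otherwise let $\mathcal D$ be the family of nonempty diagrams that are unions of plateaus. It can be listed by inspecting at most $(n+1)^2$ unions.

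Let $F$ be the face of $P_n^d$ whose points are constant on each plateau of $x$ and vanish wherever $x$ does. The partitions in $F$ are exactly the sums of indicator vectors of members of $\mathcal D$ with total size $n$. Each polytope $Y_k$ of Lemma 2.1 is the projection of an explicit simplex, so that lemma gives an extended formulation of $F$ in polynomial time.

Now $x$ is a vertex of $P_n^d$ if and only if it is a vertex of $F$. By [14, Lemma 3.2], linear programming decides extremality in time polynomial in the length of a given extended formulation. □

For hardness we use the usual encoding of cliques by precedence constraints and a knapsack constraint, see [12].

**Lemma 4.3.** *Over $P_n^4$, adjacency is coNP-hard and optimization is NP-hard.*

**Proof.** Consider the problem of deciding whether a graph with vertices $1,\dots,N$ and edges $f_1,\dots,f_M$ has a clique of size $k\ge3$. By attaching paths, we may assume that the graph is connected, $N\ge2k+2$, and $M\ge\binom k2$.

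*The construction.* Use the lower and upper cells of Section 3.1 with $D=3$, and write $[J]:=\{\underline z,\overline z:z\in J\}$. Put $b:=4N+4$ and $a:=(M+1)b$, and define
$$B_v:=[\{(j,2v,1):1\le j\le a/2\}],$$
$$B_{f_i}:=[\{(2i,j,3):1\le j\le2N\}\cup\{(2i,2v,2):v\in f_i\}].$$
These blocks are disjoint and connected, with $|B_v|=a$ and $|B_f|=b$. The only cover relations between different blocks are that a cell of $B_f$ covers a cell of $B_v$ whenever $v\in f$. Their union $Z$ is connected and has $Na+Mb$ cells.

Let $I$ consist of the cells of level at most $m$ outside $Z$, together with the cells $je_1$ and $je_2$ for $j\le m+3$. Let $C$ consist of the cells of level at most $m+3$ outside $I\cup Z$. Take $m$ to be a sufficiently large constant multiple of $|Z|$. All the cells above are then defined. Moreover $|C|=\Theta(m^3)$ and $|I|=\Theta(m^4)$, so we may assume
$$|C|>2|Z|,\qquad |I|>3|C|.$$

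The set $C$ is connected. Each of its cells equals or neighbors one of its cells of level $m+2$. From there, alternately adding $e_4$ and subtracting another unit vector leads within $C$ to $(m+2)e_4$.

Let $A_1$ and $A_2$ be the segments which continue the first and second axes beyond $I$, with lengths
$$|A_1|:=(N-k)a-\tbinom k2b,\qquad |A_2|:=|C|+Na-|A_1|.$$
Since $Mb<a$, we have
$$Na/2<|A_1|<Na<|Z|,\qquad |A_2|>2|Z|.\tag{7}$$

Put $n:=2|I|+|C|+|Z|+Na$, which is polynomial in the size of the graph. Let $F$ be the face of $P_n^4$ whose points are constant on each of $I,B_v,B_f,C,A_1,A_2$ and vanish elsewhere. It contains the following two partitions.

| | $I$ | each $B_v$ | each $B_f$ | $C$ | $A_1$ | $A_2$ |
|---|---|---|---|---|---|---|
| $x$ | 2 | 2 | 1 | 1 | 0 | 0 |
| $y$ | 2 | 1 | 1 | 0 | 1 | 1 |

Write $u_I,u_v,u_f,u_C,u_{A_1},u_{A_2}$ for the values of an array $u$ of this form. It is nonnegative and nonincreasing exactly when
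$$u_I\ge u_v\ge u_f\ge u_C\ge0\quad(v\in f),\qquad u_I\ge u_{A_i}\ge0\quad(i=1,2).$$

*The partitions in $F$.* Let $u\in F$ be a partition. We have $2|I|<n<3|I|$, and the listed sets together have fewer than $2|I|$ cells. Hence $u_I=2$. Also $u_C\le1$, since $2(|I|+|Z|+|C|)>n$.

Suppose that $u_C=1$. The blocks on which $u$ equals 2 form a subgraph, say with $N'$ vertices and $M'$ edges. Comparing sums gives
$$N'a+M'b+u_{A_1}|A_1|+u_{A_2}|A_2|=Na.$$
By (7), $u_{A_2}=0$ and $u_{A_1}\le1$. As $Mb<a$, there are just two possibilities:

- $u_{A_1}=0$, $N'=N$ and $M'=0$, so that $u=x$;
- $u_{A_1}=1$, $N'=k$ and $M'=\binom k2$, so that the subgraph is a $k$-clique.

Conversely, every $k$-clique gives a partition of the second kind.

*Both $x$ and $y$ are vertices.* The partition $x$ is the only one in the face of $F$ given by $u_C=1$ and $u_{A_1}=0$. For $y$, consider the face of $F$ on which $u_C=0$ and $u$ has a constant value $u_Z$ on $Z$. Its partitions satisfy
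$$(u_Z-1)|Z|+(u_{A_1}-1)|A_1|+(u_{A_2}-1)|A_2|=0,$$
with coefficients in $\{0,\pm1\}$. By (7), all three coefficients vanish, so $u=y$.

*Adjacency.* If there is no $k$-clique, then $F$ is a pyramid with apex $x$ and base $F\cap\{u_C=0\}$. So $x$ and $y$ are adjacent.

If there is a $k$-clique, let $u$ be the corresponding partition. The array $x+y-u$ equals 2 on $I$, 1 or 2 on each $B_v$, 0 or 1 on each $B_f$, 0 on $C\cup A_1$, and 1 on $A_2$. It is therefore a partition of $n$. As $u$ is not on the segment $[x,y]$, this segment is not an edge.

*Optimization.* The maximum of $3u_C+u_{A_1}$ over $F$ is 4 if there is a $k$-clique, and 3 otherwise. Extend this function to $P_n^4$ by reading one fixed cell of $C$ and one of $A_1$. Then subtract $4n$ times the sum of the slacks of the inequalities defining $F$. Every partition outside $F$ receives a nonpositive value, so the maximum is unchanged. □

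**Theorem 1.1.** *All four problems over $P_n^2$, and extremality over $P_n^d$ for every fixed $d$, can be solved in polynomial time by linear programming. For every fixed $d\ge4$, adjacency over $P_n^d$ is coNP-hard, and separation and optimization are NP-hard under Turing reductions.*

**Proof.** By [14, Lemmas 3.2–3.4], linear programming solves the four problems in time polynomial in the length of a given extended formulation. The assertion for $d=2$ thus follows from Theorem 1.2. The assertion on extremality is Lemma 4.2.

For $d\ge4$, the polytope $P_n^4$ is the face of $P_n^d$ on which all cells outside $\mathbb Z_+^4\times\{0\}$ vanish. The proof of Lemma 4.3 applies with these equations added to the definition of $F$. Finally, optimization over a rational polytope with vertices of polynomial encoding length reduces to separation in polynomial time [10]. □

## 5. Remarks

We close with three remarks. First, the lower bound was proved on the face $Y_n^d$. Together with Lemma 2.3, this gives $\operatorname{xc}(Y_n^d)=2^{\Theta(n^{1-2/d})}$ for fixed $d\ge3$. A diagram in $\mathbb Z_+^3$ is a plane partition drawn as a stack of cubes. So the plane partitions of $n$ have a polynomial formulation when recorded by their parts, but need size $2^{\Theta(n^{1/3})}$ when recorded by their cubes. For ordinary partitions, both encodings have polynomial formulations.

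Second, Lemmas 4.1 and 4.2 make no use of the geometry of $\mathbb Z_+^d$. They apply to the order-reversing maps with sum $n$ from any finite poset to $\mathbb Z_+$. Extremality over the convex hull of these maps can thus be decided in time polynomial in $n$ and the size of the poset.

Third, we have not determined the computational complexity of adjacency, separation, and optimization for solid partitions. Theorem 1.2 rules out solving them through a single linear formulation of polynomial size. The reduction of Lemma 4.3, however, needs a fourth dimension to let the edge blocks pass over the vertex blocks.
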